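# Approximate fixed points of nearly nonexpansive mappings and the asymptotic geometry of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a self-mapping of a convex set of finite diameter $D$ in a real Banach space $X$, with $\|Tx-Ty\|\le\|x-y\|+a$. We ask when $\inf_x\|x-Tx\|\le ca$ with a constant $c$ independent of $T$, $a$ and the domain. For separable infinite-dimensional $X$, we prove that this holds in every equivalent norm if $X$ is asymptotic-$c_0$, and fails for a residual set of equivalent norms otherwise. The proof combines an upper bound valid in every Banach space with a lower bound valid in uniformly smooth spaces or after an arbitrarily small renorming. For $1<p<\infty$ and $D/a\to\infty$, these bounds give the worst-case order $a(\log(D/a))^{1/p}$ in $\ell_p$ and $a(\log(D/a))^{1/\min\{p,2\}}$ in $L_p[0,1]$. An explicit Mann scheme attains the order for $L_p$. In an infinite-dimensional space, no Mann scheme with a prescribed number of steps can guarantee an order smaller than $a\sqrt{\log(D/a)}$.

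**MSC:** 47H09; 47H10; 46B06; 47J25

**Keywords:** sequence of nearly nonexpansive mappings; minimal displacement; asymptotic-$c_0$ space; renorming; Mann iteration

## 1 Introduction

The minimal displacement problem, which goes back to Goebel [1], asks for estimates of

$$d(T)=\inf\{\|x-Tx\|:x\in C\},$$

where $C$ is a nonempty bounded convex subset of a Banach space $X$ and $T:C\to C$. If $T$ is nonexpansive, then $d(T)=0$ in every space. Goebel proved that $d(T)\le(1-1/k)\operatorname{diam}C$ for $k$-Lipschitzian $T$ with $k\ge1$. Lin and Sternfeld [2] showed that every noncompact closed convex set admits a Lipschitzian self-mapping with $d(T)>0$. Recently, Diakonikolas [3] and Bravo *et al.* [4] studied iterative methods for Lipschitzian mappings, and the method in [4] attains Goebel's bound in the limit.

An additive relaxation of nonexpansiveness was introduced by Sahu [5]. Following [6], $\{T_n\}$ is called a sequence of nearly nonexpansive mappings if each $T_n$ satisfies

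$$\|Tx-Ty\|\le\|x-y\|+a\quad\text{for all }x,y\in C\tag{1.1}$$

with $a=a_n\to0$. We call a single mapping satisfying (1.1) *$a$-nearly nonexpansive*. It need not be continuous. Sahu *et al.* [7] solved triple hierarchical variational inequalities constrained by such sequences. They assume that common fixed points exist, and $a_n$ enters their estimates as an additive error.

This leaves a more basic question. If no fixed point is assumed, does an error $a$ in nonexpansiveness cost only $O(a)$ in the fixed point equation? Define

$$\Delta_X(R)=\sup\{d(T)/a:\ a>0,\ \operatorname{diam}C\le Ra,\ T:C\to C\text{ satisfies (1.1)}\},$$

where $C$ ranges over the nonempty convex subsets of $X$. We call $X$, or its norm, *linearly stable* if $\sup_R\Delta_X(R)<\infty$. Finite-dimensional spaces are linearly stable by Klee's work on discontinuous mappings [8]. The closest infinite-dimensional work known to us is that of Kirk [9], who studied minimal displacement under the stronger condition $\|Tx-Ty\|\le\max\{\|x-y\|,a\}$.

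In this paper, we show that the answer lies in the asymptotic geometry of $X$. A separable infinite-dimensional space is linearly stable in all equivalent norms if and only if it is asymptotic-$c_0$. Otherwise its linearly stable norms form a meagre set (Theorem 3.3). The asymptotic-$c_0$ spaces are those with summable Szlenk index (see [10]), so this is also a fixed point characterization of that class among separable spaces.

The proof is quantitative. It uses two functions $\alpha_X$ and $\sigma_X$, defined in Section 2, which measure sums of vectors chosen far out in the space. Theorem 3.1 bounds $\Delta_X$ from above by $\alpha_X$ in every Banach space. Theorem 3.2 bounds it from below by $\sigma_X$, either in a uniformly smooth norm or after a small renorming. We do not claim that the two bounds match in every space. They match in $\ell_p$, $L_p$ and the Schatten classes for $1<p<\infty$. Section 4 examines which of these orders Mann iteration can reach.

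## 2 Preliminaries

All spaces are real, subspaces are closed, and $B_X$ is the closed unit ball of $X$. The modulus of smoothness is

$$\rho_X(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|\le\tau\}.$$

The ratio $\rho_X(\tau)/\tau$ is nondecreasing. The space $X$ is called

(1) *uniformly smooth* if $\rho_X(\tau)/\tau\to0$ as $\tau\to0$;

(2) *$p$-uniformly smooth*, where $1<p\le2$, if there is $S\ge1$ such that

$$\tfrac12(\|x+y\|^p+\|x-y\|^p)\le\|x\|^p+S^p\|y\|^p\quad\text{for all }x,y\in X.\tag{2.1}$$

Inequality (2.1) gives $\rho_X(\tau)\le(S\tau)^p$. For $1<p<\infty$, the spaces $\ell_p$, $L_p$ and the Schatten class $\mathcal S_p$ are $\min\{p,2\}$-uniformly smooth [11].

We use the game of Maurey *et al.* [12]. In round $k=1,\dots,n$, the first player chooses a subspace $Y_k$ of finite codimension, and the second chooses $x_k\in B_{Y_k}$. Put

$$\alpha_X(n)=\inf\{c:\text{the first player can ensure }\|x_1+\dots+x_n\|\le c\}.$$

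An infinite-dimensional space is *asymptotic-$c_0$* if there is $c$ such that, for every $n$, the first player can force unit vectors $x_1,\dots,x_n$ so chosen to be $c$-equivalent to the unit vector basis of $\ell_\infty^n$. This property is invariant under renorming and implies $\sup_n\alpha_X(n)<\infty$.

Let $X$ be infinite-dimensional. If $X$ contains an isomorphic copy of $\ell_1$, put $\sigma_X(n)=n$. Otherwise let $\sigma_X(n)$ be the supremum of all $A\ge0$ for which there are normalized weakly null sequences $(e^k_m)_m$, $1\le k\le n$, with

$$\|e^1_{m_1}+\dots+e^n_{m_n}\|\ge A\tag{2.2}$$

for all pairwise distinct $m_1,\dots,m_n$.

A sequence $(\mathbf e_k)$ is an *asymptotic model* generated by normalized weakly null sequences $(e^k_m)_m$, $k\in\mathbb N$, if for all $n$ and all scalars $b_k$,

$$\Big\|\sum_{k=1}^nb_k\mathbf e_k\Big\|=\lim_{\substack{m_1<\dots<m_n\\ m_1\to\infty}}\Big\|\sum_{k=1}^nb_ke^k_{m_k}\Big\|.$$

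**Lemma 2.1** ([13]) *Let $X$ be a separable infinite-dimensional Banach space with no copy of $\ell_1$. If every such asymptotic model of $X$ is equivalent to the unit vector basis of $c_0$, then $X$ is asymptotic-$c_0$.*

Baudier *et al.* [14] used this result in a similar role, in their metric characterization of reflexive asymptotic-$c_0$ spaces.

Call a family $(e_i)$ of unit vectors *$(N,\varepsilon)$-unconditional* if

$$\Big\|\sum_{i\in E}b_ie_i\Big\|\le(1+\varepsilon)\Big\|\sum_ib_ie_i\Big\|$$

for all finitely supported $(b_i)$ and all sets $E$ with $|E|\le N$. We identify a vector $z$ in the linear span with its coefficients, and use $\|z\|_1$, $\|z\|_\infty$ and the coordinate projections $P_E$ accordingly. The norm

$$\nu(z)=\max_{|E|\le N}\|P_Ez\|$$

has the following properties:

- (N1) $\|z\|_\infty\le\nu(z)\le\|z\|_1$ and $\nu(z)\le(1+\varepsilon)\|z\|$;
- (N2) $\|z\|\le\nu(z)$ if $z$ has at most $N$ nonzero coordinates;
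- (N3) multiplying coordinates by numbers in $[0,1]$ does not increase $\nu$.

Property (N3) is clear for multipliers in $\{0,1\}$ and follows in general by convexity. The next lemma is a variant of Odell's Schreier unconditionality theorem [15].

**Lemma 2.2** *Let $X$ be infinite-dimensional, $n,N\in\mathbb N$ and $\varepsilon>0$.*

(a) *Given normalized weakly null sequences $(e^k_m)_m$, $1\le k\le n$, there are disjoint infinite sets $I_1,\dots,I_n$ such that $\{e^k_m:1\le k\le n,\ m\in I_k\}$ is $(N,\varepsilon)$-unconditional.*

(b) *If $0\le A<\sigma_X(n)$, there is an $(N,\varepsilon)$-unconditional family $\{e^k_m:1\le k\le n,\ m\ge0\}$ satisfying (2.2) for all $m_1,\dots,m_n$.*

*Proof* (a) Fix $\eta>0$, a finite $\eta$-net of $[-1,1]$ and a free ultrafilter on $\mathbb N$. A *pattern* consists of a length $l\le N$, row numbers $k_1,\dots,k_l$, and coefficients $b_1,\dots,b_l$ from the net. There are finitely many patterns.

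For each pattern and each $m_1<\dots<m_l$, choose $f_{m_1,\dots,m_l}\in B_{X^*}$ norming $\sum_jb_je^{k_j}_{m_j}$. For shorter tuples $\mathbf m$, including the empty one, define $f_{\mathbf m}$ recursively as the weak\* limit of $f_{\mathbf m,m}$ along the ultrafilter.

Choose $p_1<p_2<\cdots$ inductively so that

$$|f_{\mathbf m}(e^k_{p_i})|\le\eta2^{-i},\qquad |(f_{\mathbf m,p_i}-f_{\mathbf m})(e^k_{p_h})|\le\eta2^{-i}\quad(h<i)$$

for every pattern, every $k$, and every increasing tuple $\mathbf m$ from $\{p_1,\dots,p_{i-1}\}$ for which the expression is defined. At each stage there are finitely many conditions, and each holds on a member of the ultrafilter.

Let $\mathbf m$ be a tuple of full length drawn from the $p_i$ and omitting $p_h$. Telescoping from the part of $\mathbf m$ below $p_h$ gives $|f_{\mathbf m}(e^k_{p_h})|\le\eta2^{1-h}$.

Put $I_k=\{p_i:i\equiv k\pmod n\}$. Let $z$ be a finite combination of the selected vectors whose largest coefficient has modulus one, and let $|E|\le N$. Round the coefficients on $E$ to the net and apply the corresponding functional. This gives

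$$\|P_Ez\|\le\|z\|+(2N+2)\eta.$$

A suitable singleton $E$ gives $\|z\|\ge1-(2N+2)\eta$. Hence (a) follows for small $\eta$.

(b) If $X$ has no copy of $\ell_1$, apply (a) and reindex. Otherwise James' theorem [16] gives, for each $\delta>0$, unit vectors with $\|\sum b_ie_i\|\ge(1+\delta)^{-1}\sum|b_i|$. Split them into $n$ infinite rows and take $\delta$ small. □

**Lemma 2.3** *If $X$ is separable and infinite-dimensional and $\sup_n\sigma_X(n)<\infty$, then $X$ is asymptotic-$c_0$.*

*Proof* The space has no copy of $\ell_1$. Fix $B>\sup_n\sigma_X(n)$ and an asymptotic model generated by $(e^k_m)$. Given $n$, apply Lemma 2.2(a) to the first $n$ rows with $N=n$ and $\varepsilon=1$. By (N1), $\max_{k\le n}|b_k|\le2\|\sum_{k\le n}b_k\mathbf e_k\|$.

Applying the definition of $\sigma_X(n)$ to successive tails of the selected rows, we find

$$u_j=\sum_{k=1}^ne^k_{m(k,j)},\qquad m(k,j)\in I_k,\qquad\tfrac12\le\|u_j\|\le B,$$

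where all indices used in $u_{j+1}$ exceed those used in $u_j$. The sequence $(u_j/\|u_j\|)$ is weakly null. Applying the definition to $n$ copies of its tails, we find arbitrarily large $j_1<\dots<j_n$ such that $y=\sum_ku_{j_k}/\|u_{j_k}\|$ has norm at most $B$.

Every nonzero coefficient of $y$ is at least $1/B$. Thus (N1)–(N3) give

$$\Big\|\sum_{k=1}^ne^k_{m(k,j_k)}\Big\|\le B\nu(y)\le2B^2.$$

The indices $m(k,j_k)$ increase with $k$, so $\|\sum_{k\le n}\mathbf e_k\|\le2B^2$. The same argument applies after changing the signs of any rows. By convexity, $\|\sum b_k\mathbf e_k\|\le2B^2\max|b_k|$. Now apply Lemma 2.1. □

**Lemma 2.4** *Let $C$ be nonempty, bounded and convex, let $T:C\to C$ satisfy (1.1), and let $0<s<1$. There is $V_s:C\times C\to[0,\infty)$ such that, for all $c,z,z'\in C$:*

(i) *$V_s$ is $1$-Lipschitzian in each variable and convex in the second;*

(ii) $\|z-z'\|\le V_s(c,z)+V_s(c,z')$;

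(iii) $V_s(c,T(sc+(1-s)z))\le(1-s)V_s(c,z)+a$.

*Proof* Put $z^c_0=c$ and $z^c_{j+1}=T(sc+(1-s)z^c_j)$. Define

$$r(c,z)=\limsup_j\|z-z^c_j\|,\qquad V_s(c,z)=\sup_{c'\in C}\{r(c',z)-\|c-c'\|\}.$$

Then (i) is clear, and (ii) follows from $V_s\ge r$. By (1.1),

$$r(c',T(sc+(1-s)z))\le s\|c-c'\|+(1-s)r(c',z)+a.$$

Subtracting $\|c-c'\|$ and taking the supremum gives (iii). □

Let $\Sigma$ be the set of finitely supported sequences $\xi=(\xi_m)_{m\ge0}$ with $\xi_m\ge0$ and $\sum\xi_m\le1$. The following construction is a variant of that of Lin and Sternfeld [2].

**Lemma 2.5** *There are a mapping $g:\Sigma\to\Sigma$ and an absolute constant $\Lambda$ such that, for all $\xi,\xi'\in\Sigma$,*

$$\|g(\xi)-g(\xi')\|_1\le\Lambda\|\xi-\xi'\|_\infty,\qquad\max_m\,(g(\xi)_m-\xi_m)\ge\tfrac1{240}.$$

*Proof* Let $\gamma$ be the piecewise affine path whose value $\gamma(m)$ is the $m$th unit vector, $m\ge0$. Put $\gamma(\tau)=\gamma(0)$ for $\tau<0$, and let $\Gamma$ be the range of $\gamma$. Then

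$$\|\gamma(\tau)-\gamma(\tau')\|_1\le2\min\{1,|\tau-\tau'|\},\qquad\|\gamma(\tau)-\gamma(\tau')\|_\infty\ge\tfrac12\min\{1,|\tau-\tau'|\},\tag{2.3}$$

the second inequality holding for $\tau,\tau'\ge0$.

Put $\eta=1/20$ and $r(\xi)=\operatorname{dist}_\infty(\xi,\Gamma)$. If $r(\xi)<\eta$, then $h(\xi)=((\xi_m-\eta)_+)_m$ is supported on two adjacent coordinates, and $1-4\eta\le\|h(\xi)\|_1\le1$. Hence there is a unique $\tau(\xi)\ge0$ with $h(\xi)/\|h(\xi)\|_1=\gamma(\tau(\xi))$, and

$$\|\gamma(\tau(\xi))-\xi\|_\infty\le5\eta=\tfrac14.\tag{2.4}$$

On $\{r<\eta\}$ we have $\|h(\xi)-h(\xi')\|_1\le4\|\xi-\xi'\|_\infty$. So (2.3) gives $\min\{1,|\tau(\xi)-\tau(\xi')|\}\le20\|\xi-\xi'\|_\infty$ there.

Let $s(r)=1$ for $r\le\eta/4$ and $s(r)=-1$ for $r\ge\eta/2$. Let $\lambda(r)=1$ for $r\le\eta/2$ and $\lambda(r)=0$ for $r\ge\eta$. Interpolate both functions affinely. With $r=r(\xi)$ and $\tau=\tau(\xi)$, define

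$$g(\xi)=\lambda(r)\gamma(\tau+s(r))+(1-\lambda(r))\gamma(0),$$

which means $g(\xi)=\gamma(0)$ when $r\ge\eta$. The preceding estimates show that $g$ is Lipschitzian from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.

We claim that $\|g(\xi)-\xi\|_\infty\ge1/80$. If $r\le\eta/4$, then $g(\xi)=\gamma(\tau+1)$, and the claim follows from (2.3) and (2.4). If $r>\eta/4$ and $g(\xi)\in\Gamma$, it follows from the definition of $r$. In the remaining case, $s(r)=-1$ and $\tau=m+q$ with an integer $m\ge1$ and $0\le q<1$. Coordinates $m$ and $m+1$ give

$$\|g(\xi)-\gamma(\tau)\|_\infty\ge\max\{1-2q,q\}\ge\tfrac13,$$

and (2.4) applies again.

Finally, $g(\xi)$ has sum one and at most three nonzero coordinates. The positive part of $g(\xi)-\xi$ therefore has at least the mass of the negative part, hence mass at least $1/80$. It is supported on at most three coordinates, which proves the lemma. □

## 3 Main results

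**Theorem 3.1** *Let $C$ be a nonempty convex subset of a Banach space $X$, and let $T:C\to C$ be $a$-nearly nonexpansive, where $a>0$. If $n\in\mathbb N$ and $\operatorname{diam}C\le2^na$, then*

$$d(T)\le(14+24\,\alpha_X(n))\,a.$$

*Proof* By scaling, assume $a=1$. Fix $\varepsilon>0$, $b>\alpha_X(n)$, and a strategy of the first player that ensures the bound $b$. Put $s_k=2^{k-n-1}$ for $1\le k\le n+1$.

We shall construct continuous mappings $y_0,\dots,y_n:C\to C$, each with range in a polytope, and subspaces $Z_1\supset\dots\supset Z_{n+1}$ of finite codimension. As the construction proceeds, put

$$c_1=y_0,\qquad c_{k+1}=\tfrac12(c_k+y_k),\qquad u_k=\tfrac1{12}s_k(y_k-y_{k-1})\quad(k\ge1).$$

Using Lemma 2.4, define for $\xi\in C$ and $r\ge0$ the convex sets

$$C_k(\xi,r)=\{z\in C:V_{s_i}(c_i(\xi),z)\le3/s_i-r\text{ for }1\le i\le k\},$$

with $C_0(\xi,r)=C$. These depend only on $y_0,\dots,y_{k-1}$. For every $\xi\in C$ we require:

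- $(A_k)$ $y_k(\xi)\in C_k(\xi,0)$;
- $(B_k)$ if $\xi\in C_k(\xi,\frac12)$, then $\operatorname{dist}(y_k(\xi)-\xi,Z_{k+1})\le\varepsilon$.

**Step 1.** *Let $1\le k\le n$, and suppose that $(A_j)$ holds for $j<k$. Then*

$$G_kz=T(s_kc_k(\xi)+(1-s_k)z)$$

*maps $C_k(\xi,0)$ into $C_k(\xi,2)$, and these sets are nonempty.*

Since $s_{j+1}c_{j+1}=s_jc_j+s_jy_j$, for each $i\le k$ we can write

$$s_kc_k(\xi)+(1-s_k)z=s_ic_i(\xi)+(1-s_i)z',$$

where $z'$ is a convex combination of $y_i(\xi),\dots,y_{k-1}(\xi)$ and $z$. If $V_{s_i}(c_i(\xi),z)\le3/s_i$, the same holds for $z'$. Lemma 2.4(iii) then gives

$$V_{s_i}(c_i(\xi),G_kz)\le3(1-s_i)/s_i+1=3/s_i-2.$$

This proves the inclusion. It also shows that $G_k$ leaves $C_{k-1}(\xi,0)$ invariant.

Iterate $G_k$ from $y_{k-1}(\xi)$. Along this orbit, the upper limit of $V_{s_k}(c_k(\xi),\cdot)$ is at most $1/s_k$ by Lemma 2.4(iii). So the orbit enters $C_k(\xi,0)$.

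**Step 2.** *Construction of $Z_{k+1}$ and $y_k$ for $k=0,\dots,n$.*

We also construct finite sets $F_j\subset B_{Z_j}$. At stage $k$, those with $1\le j<k$ are available. Choose a subspace $Z_{k+1}$ of finite codimension that is contained in $Z_k$ (where $Z_0=X$) and in the strategy's reply to every play

$$(\dots,f_{k-3},f_{k-1}),\qquad f_j\in F_j.$$

The play is empty when $k\le1$. There are finitely many such plays, and they are legal by the earlier choices.

The ranges of $c_1,\dots,c_k$ and the image of $C$ in $X/Z_{k+1}$ are totally bounded. Hence $C$ has a finite cover by nonempty relatively open sets $O_l$, on each of which every $c_i$ oscillates by at most $1/2$ and the quotient mapping by at most $\varepsilon$.

If some $\xi_l\in O_l$ belongs to $C_k(\xi_l,\frac12)$, choose such a point and put $z_l=\xi_l$. Otherwise choose any $\xi_l\in O_l$ and, by Step 1, any $z_l\in C_k(\xi_l,\frac12)$. With a continuous partition of unity $(\phi_l)$ subordinate to the cover, put

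$$y_k(\xi)=\sum_l\phi_l(\xi)z_l.$$

For $\xi\in O_l$, Lemma 2.4(i) gives $z_l\in C_k(\xi,0)$, so $(A_k)$ holds. If $\xi\in C_k(\xi,\frac12)$ and $\phi_l(\xi)>0$, then $z_l=\xi_l\in O_l$. Thus $(B_k)$ holds.

If $k\ge1$, the range of $u_k$ is totally bounded. Choose a nonempty finite $F_k\subset B_{Z_k}$ such that every value of $u_k$ at distance less than $2\varepsilon$ from $B_{Z_k}$ is within $3\varepsilon$ of $F_k$. This completes stage $k$.

**Step 3.** *Choice of the approximate fixed point.*

Put $x(\xi)=c_{n+1}(\xi)$. Since $s_n=1/2$, Step 1 gives

$$Tx(\xi)=G_ny_n(\xi)\in C_n(\xi,2).$$

Cover $C$ by finitely many nonempty relatively open sets on which $x(\cdot)$ oscillates by at most $1/2$. Choose a point $\zeta_l$ in each and a subordinate partition of unity $(\psi_l)$. The continuous mapping $\Phi(\xi)=\sum_l\psi_l(\xi)Tx(\zeta_l)$ takes values in a polytope contained in $C$, and $\|\Phi(\xi)-Tx(\xi)\|\le3/2$.

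By Brouwer's theorem, $\Phi$ has a fixed point $\xi$. Lemma 2.4(i) gives $\xi\in C_n(\xi,\frac12)$. Hence the hypothesis of $(B_k)$ holds for every $k$. From now on, all mappings are evaluated at this $\xi$.

**Step 4.** *Estimate of $\|x-Tx\|$.*

Summation by parts gives

$$y_n-x=\sum_{k=1}^ns_k(y_k-y_{k-1})=12\sum_{k=1}^nu_k.$$

By Lemma 2.4(ii), $\operatorname{diam}C_k(\xi,0)\le6/s_k$ for $k\ge1$. Also $\operatorname{diam}C\le1/s_1$. Since $y_k,y_{k-1}\in C_{k-1}(\xi,0)$ and $\xi,y_n\in C_n(\xi,0)$, we get $\|u_k\|\le1$ and $\|\xi-y_n\|\le12$.

By $(B_{k-1})$ and $(B_k)$, $\operatorname{dist}(u_k,Z_k)<\varepsilon$, and hence $\operatorname{dist}(u_k,B_{Z_k})<2\varepsilon$. Choose $f_k\in F_k$ within $3\varepsilon$ of $u_k$. The $f_k$ with odd indices form a legal play against the strategy, and so do those with even indices. Completing both plays with zeros, we obtain $\|\sum_kf_k\|\le2b$. Consequently,

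$$\|Tx-x\|\le\tfrac32+12+12(2b+3n\varepsilon).$$

Let $\varepsilon\to0$ and $b\to\alpha_X(n)$. □

**Theorem 3.2** *Let $X$ be an infinite-dimensional Banach space and $n\in\mathbb N$.*

(a) *If $X$ is uniformly smooth, there is $M\ge2$ such that $\Delta_X(M^n)\ge10^{-4}\sigma_X(n)$. If $X$ is $p$-uniformly smooth, $M$ can be chosen independently of $n$.*

(b) *For arbitrary $X$ and $0<\varepsilon\le1/4$, there is $M\ge2$, depending only on $\varepsilon$, and a norm $|\cdot|$, depending also on $n$, such that*

$$\|\cdot\|\le|\cdot|\le(1+\varepsilon)^2\|\cdot\|\qquad\text{and}\qquad\Delta_{(X,|\cdot|)}(M^n)\ge10^{-4}\sigma_X(n).$$

*Proof* We may assume $\sigma_X(n)>0$. In case (a), choose an integer $M\ge2(\Lambda+1)$ with

$$\sum_{j=1}^nM^j\rho_X(6M^{-j})\le1,\tag{3.1}$$

and put $\varepsilon=1/(10M^n)$. If $\rho_X(\tau)\le(S\tau)^p$, one $M$ works for all $n$. In case (b), put $M=\lceil24(\Lambda+1)/\varepsilon\rceil$.

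**Step 1.** *Construction of the mapping.*

Apply Lemma 2.2(b) with $N=2000M^n$ and $A=\frac45\sigma_X(n)$. For $x$ in the span of the resulting family, let $x_k$ denote its part in row $k$. Put

$$C=\{x:x_k\in M^k\Sigma\text{ for }1\le k\le n\}.$$

This set is convex, and its $\|\cdot\|_1$-diameter is at most $4M^n$. Using Lemma 2.5, define $U:C\to C$ by

$$(Ux)_k=(1-M^{-k})x_k+g(M^{-k}x_k).$$

Let $Tx$ be obtained by replacing each coordinate $u$ of $Ux$ by $(u-\frac1{480})_+$. Then $T:C\to C$, and $Tx$ has at most $960M^n$ nonzero coordinates.

By Lemma 2.5, every row of $Tx-x$ has a coordinate that is at least $1/480$. Hence (2.2) and (N1)–(N3) give

$$\|Tx-x\|\ge\frac{\nu(Tx-x)}{1+\varepsilon}\ge\frac A{600}\quad\text{for all }x\in C.\tag{3.2}$$

It suffices to prove that $T$ is $13$-nearly nonexpansive in the norm concerned. Indeed, the diameter of $C$ in that norm is at most $7M^n$, and $A/7800\ge10^{-4}\sigma_X(n)$.

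Fix $x,x'\in C$, and write $t=x-x'$ and $z=Ux-Ux'=t+w$. Lemma 2.5 and (N1) give

$$\|z_k\|_1\le2M^k,\qquad\|w_k\|_1\le4,\qquad\nu(w_k)\le(\Lambda+1)M^{-k}\nu(t_k).\tag{3.3}$$

The vector $Tx-Tx'$ has at most $N$ nonzero coordinates. It is obtained by multiplying the coordinates of $z$ by numbers in $[0,1]$.

**Step 2.** *Proof of* (a).

We have $\|Tx-Tx'\|\le\nu(z)$ and $\nu(t)\le\|t\|+1$. Put $Z=\nu(z)$. We must show that $Z\le\nu(t)+12$, and may assume $Z>\nu(t)$.

Choose $E$ with $|E|\le N$ and $\|P_Ez\|=Z$, and denote application of $P_E$ by a bar. Let $f\in B_{X^*}$ satisfy $f(\bar z)=Z$. Then

$$Z\le\nu(t)+\sum_{k=1}^nf(\bar w_k).$$

By (3.3), the indices with $M^k\ge MZ$ contribute at most $(\Lambda+1)/(M-1)\le1$. At most two indices satisfy $Z/M<M^k<MZ$, and they contribute at most $8$.

For an index with $M^k\le Z/M$, put $h=-\bar z_k-M^k\bar w_k$. Then $\|h\|\le6M^k$ and $\varepsilon\|\bar z+h\|\le1$. Since $\bar z-\bar z_k$ is a projection of $\bar z+h$ onto at most $N$ coordinates,

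$$Z-f(\bar z_k)\le\|\bar z-\bar z_k\|\le\|\bar z+h\|+1.$$

On the other hand, $\|\bar z-h\|\ge Z-f(h)$, so the definition of $\rho_X$ gives

$$\|\bar z+h\|\le Z+f(h)+2Z\rho_X(6M^k/Z).$$

Combining the two inequalities, we obtain

$$f(\bar w_k)\le2\frac Z{M^k}\rho_X\Big(\frac{6M^k}Z\Big)+M^{-k}.$$

The $j$th largest of these indices satisfies $M^k/Z\le M^{-j}$. By (3.1) and the monotonicity of $\rho_X(\tau)/\tau$, their total contribution is at most $3$. This proves (a).

**Step 3.** *Proof of* (b).

For $v$ in the span, write $v_{\ge i}=\sum_{k\ge i}v_k$ and define

$$\mu(v)=\max_{1\le i\le n}\{\nu(v_{\ge i})+\varepsilon\nu(v_i)\}.$$

This norm has property (N3) and satisfies $\nu\le\mu\le(1+\varepsilon)^2\|\cdot\|$. Extend it to a seminorm on $X$ by

$$\mu(y)=\inf_v\{\mu(v)+(1+\varepsilon)^2\|y-v\|\},$$

and put $|y|=\max\{\|y\|,\mu(y)\}$. This norm has the stated equivalence bounds. By (N2) and (N3),

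$$|Tx-Tx'|=\mu(Tx-Tx')\le\mu(z).$$

Let $i$ attain the maximum defining $\mu(z)$, and put $b_k=\nu(z_k)$. For $j>i$,

$$\nu(z_{\ge j})+\varepsilon b_j\le\nu(z_{\ge i})+\varepsilon b_i\le\nu(z_{\ge j})+2\sum_{k=i}^{j-1}b_k.$$

Thus the partial sums $b_i+\dots+b_j$ grow by a factor of at most $3/\varepsilon$ at each step. It follows that $b_j\le2M^i(3/\varepsilon)^{j-i}$.

By (3.3), $\nu(w_j)\le\nu(t_j)/2$, so $\nu(t_j)\le2b_j$. Therefore

$$\sum_{j>i}\nu(w_j)\le4(\Lambda+1)\sum_{l\ge1}\Big(\frac3{\varepsilon M}\Big)^l\le1.$$

Since $\nu(w_i)\le4$, we conclude that

$$\mu(z)\le\mu(t)+(1+\varepsilon)\sum_{j\ge i}\nu(w_j)\le|t|+7.$$

This proves (b). □

**Remark 3.1** By (3.3), the mappings just constructed are Lipschitzian. They extend to $\overline C$ with the same estimates. Thus Theorem 3.2 also holds for continuous mappings of closed convex sets.

We now combine the two estimates. Let $\mathcal N(X)$ be the set of equivalent norms on $X$, with the complete metric $\sup_{x\ne0}|\log(|x|'/|x|'')|$.

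**Theorem 3.3** *For a separable infinite-dimensional Banach space $X$, the following are equivalent:*

(i) *$X$ is asymptotic-$c_0$;*

(ii) $\sup_n\alpha_X(n)<\infty$;

(iii) *every equivalent norm on $X$ is linearly stable;*

(iv) *the linearly stable norms form a nonmeagre subset of $\mathcal N(X)$.*

*Proof* We have already noted that (i) implies (ii). Condition (ii) is invariant under renorming, so Theorem 3.1 gives (iii). Baire's theorem shows that (iii) implies (iv).

Suppose that (i) fails. Let $\mathcal G_j$ be the set of equivalent norms with $\sup_R\Delta_{(X,|\cdot|)}(R)>j$.

The set $\mathcal G_j$ is open. Indeed, suppose that, in one norm, $T$ is $a$-nearly nonexpansive on a set of diameter $D$ and $d(T)>ja$. In a norm at distance at most $\delta$, it satisfies (1.1) with the constant $e^\delta a+(e^\delta-e^{-\delta})D$, and its minimal displacement is at least $e^{-\delta}d(T)$. The ratio still exceeds $j$ when $\delta$ is small.

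The set $\mathcal G_j$ is also dense. By Lemma 2.3, $\sigma_X$ is unbounded in every equivalent norm. Theorem 3.2(b), with $n$ large, gives elements of $\mathcal G_j$ arbitrarily close to that norm.

Thus $\bigcap_j\mathcal G_j$ is residual. It contains no linearly stable norm, so (iv) fails. □

**Corollary 3.1** *No infinite-dimensional uniformly smooth Banach space is linearly stable.*

*Proof* A separable infinite-dimensional subspace $Y$ is superreflexive, so it does not contain the spaces $\ell_\infty^n$ uniformly. By Lemma 2.3, $\sigma_Y$ is unbounded. Apply Theorem 3.2(a) and the inequality $\Delta_Y\le\Delta_X$. □

**Corollary 3.2** *Let $1<p<\infty$. In the usual norms, as $R\to\infty$,*

$$\Delta_{\ell_p}(R)\asymp(\log R)^{1/p},\qquad\Delta_{L_p[0,1]}(R)\asymp\Delta_{\mathcal S_p}(R)\asymp(\log R)^{1/\min\{p,2\}},$$

*with constants depending only on $p$. For all $R$, we have $\Delta_{c_0}(R)\le38$ and $\Delta_{\mathbf T^*}(R)\le62$, where $\mathbf T^*$ is Tsirelson's original reflexive space* [17].

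*Proof* By choosing tail subspaces, the first player can force the vectors to be arbitrarily close to successive blocks. Hence $\alpha_{\ell_p}(n)\le n^{1/p}$ and $\alpha_{c_0}(n)\le1$. In $\mathbf T^*$, the sum of $n$ successive blocks from the unit ball, supported beyond $n$, has norm at most $2$. So $\alpha_{\mathbf T^*}(n)\le2$.

Under (2.1), let the first player choose the kernel of a functional norming the current sum $x$. For $y$ in this kernel, $\|x-y\|\ge\|x\|$, and so $\|x+y\|^p\le\|x\|^p+2S^p\|y\|^p$. Thus $p$-uniform smoothness gives $\alpha_X(n)\le S(2n)^{1/p}$. Theorem 3.1 now yields all the upper bounds.

The unit vectors give $\sigma_{\ell_p}(n)\ge n^{1/p}$, so Theorem 3.2(a) yields the lower bound for $\ell_p$. Both $L_p[0,1]$ and $\mathcal S_p$ contain $\ell_p$ and $\ell_2$ isometrically, which gives the remaining bounds. □

## 4 Applications

The point found in Theorem 3.1 comes from Brouwer's theorem. We now use Corollary 3.2 to assess iterative methods. By a *Mann scheme* we mean a process in which $x_n$ is a convex combination of $x_0,Tx_0,\dots,Tx_{n-1}$ with prescribed coefficients.

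Our first application is a scheme whose residual has the optimal order in $L_p$. The proof uses the comparison of Mann iterates by mass transport (see [4, 18]) and Pisier's martingale argument [19].

**Theorem 4.1** *Let $X$ satisfy (2.1), let $C\subset X$ be nonempty and convex with finite diameter $D$, and let $T:C\to C$ be $a$-nearly nonexpansive. Put $W_n=(n+1)^{-1/2}$ and $w_j=W_{j-1}-W_j$. For $x_0\in C$, define*

$$x_n=W_nx_0+\sum_{j=1}^nw_jTx_{n-j}.\tag{4.1}$$

*Then, for every $K\in\mathbb N$ and $N=2^K$,*

$$\min_{2N\le n<3N}\|x_n-Tx_n\|\le7S(K+1)^{1/p}\big(a+D/\sqrt N\big).$$

*Proof* Put $y_{-1}=x_0$ and $y_n=Tx_n$ for $n\ge0$.

**Step 1.** *For $-1\le m<n$,*

$$\|y_n-y_m\|\le3\sqrt{n-m}\,\big(a+D/\sqrt{n+1}\big).\tag{4.2}$$

We use induction on $n$. Put $s=n-m$. If $9s\ge n+1$, the right side is at least $D$. So assume $9s<n+1$; in particular $m\ge0$.

The weights $w_j$ decrease. Cancelling common mass in (4.1) gives

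$$x_n-x_m=q\,\mathbb E(y_J-y_I),\qquad q=1-W_s,$$

where $I\in\{-1,\dots,m-1\}$ and $J\in\{m,\dots,n-1\}$ are independent and $\mathbb P(J=j)=w_{n-j}/q$. The mean index of the $y$'s in the representation of $x_n$ is $n-\sum_{l=0}^nW_l$. Hence $q\,\mathbb E(J-I)\le s$.

Since $w_l\le\frac12l^{-3/2}$ and $q>1/4$, we have $\mathbb E(n-J)\le4\sqrt s\le(n+1)W_s$. Thus $\mathbb E(J+1)\ge q(n+1)$. Independence and Jensen's inequality give

$$\mathbb E\frac{J-I}{J+1}\le1-\frac{\mathbb E(I+1)}{\mathbb E(J+1)}\le\frac s{q^2(n+1)}.$$

By the induction hypothesis and concavity of the square root,

$$\|y_n-y_m\|\le a+3a\sqrt{qs}+3D\sqrt{s/(n+1)}.$$

Finally, $\sqrt{qs}\le\sqrt s\,(1-W_s/2)\le\sqrt s-\frac13$, which proves (4.2).

**Step 2.** *Estimate of the residuals.*

Put $b=3(a+D/\sqrt N)$. By (4.2), $\|y_n-y_m\|\le b\sqrt{|n-m|}$ for $m,n\ge N$. For $2N\le n<3N$, let

$$v_n=\sum_{l=1}^Nw_l(y_n-y_{n-l}).$$

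Then $\|y_n-x_n-v_n\|\le DW_N\le b/3$.

The sum of $y_n-y_{n-l}$ over an interval of $h$ indices is a sum of $l$ differences $y_{i+h}-y_i$. Its average therefore has norm at most $bl/\sqrt h$. Also, shifting $n$ by $h$ changes $y_n-y_{n-l}$ by at most $2b\sqrt h$. Hence its averages over two adjacent intervals of length $h$ differ by at most $2b\min\{l,h\}/\sqrt h$. Moreover,

$$\sum_{l\ge1}w_l\min\{l,h\}=\sum_{l=0}^{h-1}W_l\le2\sqrt h.$$

It follows that the average of $v_n$ over $[2N,3N)$ has norm at most $2b$, and that its averages over the two halves of any dyadic subinterval differ by at most $4b$. Applying (2.1) at each of the $K$ levels of bisection gives

$$\frac1N\sum_{n=2N}^{3N-1}\|v_n\|^p\le(2bS)^p(K+1),$$

and the assertion follows. □

For $D\ge2a>0$, take $N$ comparable to $(D/a)^2$. By Corollary 3.2, scheme (4.1) then attains the optimal worst-case order of the residual in $L_p[0,1]$ and $\mathcal S_p$ for $1<p<\infty$, and in $\ell_p$ for $1<p\le2$.

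Our second application shows that no Mann scheme has such a guarantee in $c_0$, in $\mathbf T^*$, or in $\ell_p$ with $p>2$.

**Theorem 4.2** *There are absolute constants $c,R_0>0$ with the following property. Let $X$ be infinite-dimensional, $R\ge R_0$ and $N\in\mathbb N$, and fix a Mann scheme. There are a convex set $C\subset X$ of diameter at most $R$, a $1$-nearly nonexpansive mapping $T:C\to C$ and a point $x_0\in C$ such that*

$$\|x_n-Tx_n\|\ge c\sqrt{\log R}\quad\text{for }0\le n\le N.$$

*Proof* By Corollary 3.2, some convex subset of $\ell_2$ of diameter at most $R/2$ has a $\frac12$-nearly nonexpansive self-mapping $T'$ with $d(T')\ge c\sqrt{\log R}$. Run the scheme for $T'$, and let $Q$ be the convex hull of $x_0,T'x_0,\dots,T'x_N$. Compose $T'|_Q$ with the metric projection onto $Q$. The result is $\frac12$-nearly nonexpansive and has the same iterates and residuals up to step $N$.

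By Dvoretzky's theorem [20], there is a linear mapping $J:\operatorname{span}Q\to X$ with $\|z\|_2\le\|Jz\|\le(1+\delta)\|z\|_2$, where $\delta=1/(R+1)$. Transfer the mapping to $C=J(Q)$. It satisfies (1.1) with $a=\delta R/2+(1+\delta)/2=1$, and its residuals have not decreased. □

## 5 Numerical example

We finish by evaluating Theorem 3.1 in a space where no smoothness estimate is available.

**Example 5.1** Let $X=(\bigoplus_{j\ge1}\ell_1^j)_{\ell_4}$. This space contains every $\ell_1^j$, so it has no equivalent uniformly smooth norm. Tail subspaces nevertheless give $\alpha_X(n)\le n^{1/4}$. Since $X$ contains $\ell_4$ isometrically, $\Delta_X(R)\asymp(\log R)^{1/4}$.

Thus every sequence of nearly nonexpansive self-mappings $\{T_j\}$ of a nonempty bounded convex subset of $X$, with $0<a_j\to0$, admits points $z_j$ with

$$\|z_j-T_jz_j\|=O\big(a_j(\log(1/a_j))^{1/4}\big).$$

No fixed point or continuity assumption is needed. Table 1 compares the bounds for several spaces. The constants have not been optimized.

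**Table 1** Upper bounds for $d(T)/a$ when $\operatorname{diam}C\le2^na$

| Space | Bound for $\alpha_X(n)$ | $n=16$ | $n=256$ | $n=4096$ |
|---|---|---|---|---|
| $c_0$ | $1$ | 38 | 38 | 38 |
| $\mathbf T^*$ | $2$ | 62 | 62 | 62 |
| $(\bigoplus\ell_1^j)_{\ell_4}$ | $n^{1/4}$ | 62 | 110 | 206 |
| $\ell_2$ | $n^{1/2}$ | 110 | 398 | 1,550 |
| Any Banach space | $n$ | 398 | 6,158 | 98,318 |
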